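# The price of recursive feasibility in expectation for linear Gaussian stochastic MPC

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider linear systems with Gaussian disturbances that must stay in compact convex state and input sets, throughout a finite mission, with probability $1-\varepsilon$. Such a constraint says nothing about the trajectories that fail. Recursive feasibility in expectation, introduced by Fiacchini, Mammarella and Dabbene, does: the sets may be relaxed by a factor that depends on the measurements, but this factor must be a supermartingale. We prove that the second property can be obtained from the first at a price that depends only on $\varepsilon$. If $\varepsilon<1/2$ and some causal controller meets the chance constraint, then there is a controller that is recursively feasible in expectation, in closed loop, with initial factor at most an explicit number $\kappa(\varepsilon)$. This holds for every system, dimension and mission length. As $\varepsilon\to0$,
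$$\kappa(\varepsilon)=1+(1+o(1))\,\frac{\ln\ln(1/\varepsilon)}{4\ln(1/\varepsilon)},$$
and a time-varying example with two states shows that the rate and its constant are sharp. We also show that a convex soft-constrained scheme, optimized over feedback policies and suitably weighted, matches the optimal quadratic cost of the nonconvex chance-constrained problem. It does so up to factors, in the cost and in the size of the sets, that tend to one uniformly as $\varepsilon\to0$.

## 1 INTRODUCTION

Stochastic model predictive control (SMPC) imposes constraints in probability and recomputes the input as measurements arrive [3]. When the disturbance is unbounded, the measured state can always land where the chance constraints cannot be met. Every SMPC scheme must decide what to do then.

Three answers are common. The first keeps a nominal state on which the problem remains feasible, so that the guarantees are conditioned on an earlier measurement [4–6]. The second conditions on the current measurement and adjusts the probability level [7,8]. The third keeps the level and softens the sets [9].

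Within the third class, Fiacchini, Mammarella and Dabbene [1] proposed a demanding requirement, *measured-state conditioned recursive feasibility (MSRF) in expectation*. The sets are inflated by a factor $\gamma_k\ge1$, the chance constraints must hold for the inflated sets given the current measurement, and $\gamma_k$ must not increase in conditional expectation. They asked how the idea extends to mission-wide constraints. Their later paper [2] studies the long-run behaviour of a tube scheme with penalized relaxations.

The present work determines how much this requirement costs. Suppose that a mission can be completed with probability $1-\varepsilon$ by some controller, possibly nonlinear, randomized and history dependent. How large must $\gamma_0$ be? It is not evident that there is any uniform bound. The given controller may abandon a trajectory that has become too difficult, and optimal chance-constrained policies can indeed choose inputs that are likely to cause a violation [10]. A supermartingale must pay for all these trajectories.

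For finite missions, Gaussian noise and compact convex sets, we prove the following.

1. For $\varepsilon<1/2$, an explicit factor $\kappa(\varepsilon)$ always suffices (Theorem 1). For example, $\kappa(10^{-3})<1.29$ and $\kappa(10^{-6})<1.15$.
2. A convex scheme initialized at the measured state satisfies the supermartingale inequality exactly. At every state, its relaxation is within the factor $\kappa(\varepsilon)$ of the least one for which any controller is feasible. As in [1], its chance constraints refer to the predictions (Theorem 2).
3. For small $\varepsilon$, a convex soft-constrained scheme is MSRF in expectation in closed loop and is nearly optimal in cost among all chance-constrained controllers. Its bound on $\gamma_0-1$ is asymptotically twice that of Theorem 1 (Theorem 3).
4. The leading term of $\kappa(\varepsilon)-1$ cannot be improved by any controller or any supermartingale (Theorem 4).

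The supermartingales come from the conditional value at risk (CVaR) [11], the standard convex restriction of a chance constraint [12]. The results therefore also bound the conservatism of CVaR in multistage problems. Its behaviour as $\varepsilon\to0$ has been studied for fixed static programs [13,14]. In particular, [13] proves asymptotic exactness for a class of linear programs with light tails, and lists growing dimension as a further question. Here the decisions are causal policies and the bounds are uniform in the problem. The difficulty is that the set of disturbances on which a nonlinear policy succeeds need not be convex, and any repair of the policy must itself be causal.

The proof splits the disturbance, online, into a part on which the given controller succeeds and a remainder of small energy. The splitting is a causal form of Gaussian isoperimetry [15]. It builds on martingale proofs of Gaussian inequalities [16–18], especially Eldan's comparison with a half-space by a time change [17]. Steering noise into a given set by an adapted drift goes back to Föllmer (see [19]), and a discrete online counterpart appears in [20].

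Section 2 formulates the problem and Section 3 develops the two tools. Section 4 contains the main theorem and the SMPC schemes. Section 5 gives the lower bound, and Section 6 concludes.

**Notation.** We write $\Phi$ and $\varphi$ for the standard normal distribution function and density, and $a_+=\max\{a,0\}$. The Euclidean norm is $\|\cdot\|$, and $\|x\|_Q^2=x^\top Qx$. For a sequence $d=(d_k)$, $\|d\|^2=\sum_k\|d_k\|^2$. Sums of sets are Minkowski sums. Throughout, $\varepsilon\in(0,1/2)$ and
$$\rho\doteq\Phi^{-1}(1-\varepsilon),\qquad \bar\rho\doteq\sqrt{2\ln(1/\varepsilon)}>\rho .$$
We use the elementary bounds
$$\Phi(-x)<\varphi(x)/x,\qquad \Phi(-x-y)\le e^{-xy}\,\Phi(-x)\qquad(x>0,\ y\ge0).\tag{1}$$

## 2 Stochastic MPC over a mission

### 2.1 Problem formulation

Consider the system
$$x_{k+1}=A_kx_k+B_ku_k+D_kw_k,\qquad k=0,\dots,T-1,\tag{2}$$
where $x_0\in\mathbb R^n$ is given and the $w_k$ are independent standard normal vectors in $\mathbb R^q$. A further independent standard normal vector $w_{-1}$ serves as a random seed.

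Let $\mathcal F_k=\sigma(w_{-1},\dots,w_{k-1})$. A *controller* is any sequence of $\mathcal F_k$-measurable inputs $u_k$. It is *deterministic* if it does not use $w_{-1}$. This class includes every causal state feedback.

The sets $\mathbb X_k$ and $\mathbb U_k$ are compact and convex, with nonempty interior. Write $\xi=(x_0,u_0,\dots,u_{T-1},x_T)$ for the trajectory and $\mathbb Z=\mathbb X_0\times\mathbb U_0\times\dots\times\mathbb X_T$. The *mission-wide chance constraint* is
$$\Pr\{\xi\in\mathbb Z\}\ge1-\varepsilon.\tag{3}$$
The cost is
$$J(\xi)=\sum_{k=0}^{T-1}\big(\|x_k\|_Q^2+\|u_k\|_R^2\big)+\|x_T\|_P^2,\qquad Q,P\succeq0,\quad R\succ0 .$$
We denote by $J^\star$ the infimum of $\mathbb E\{J\}$ over all controllers that satisfy (3). It is finite whenever such a controller exists, because inputs outside $\mathbb U_k$ can be replaced by a fixed point of $\mathbb U_k$ without affecting the successful trajectories.

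### 2.2 On relaxations and recursive feasibility

For a compact convex set $C$ and $\gamma\ge1$, define
$$C^\pm\doteq\{(y-y')/2:\ y,y'\in C\},\qquad C[\gamma]\doteq C+(\gamma-1)C^\pm .$$
Each supporting hyperplane thus moves outward by $\gamma-1$ times the half-width of $C$ in its direction. If $C=-C$, as for the ellipsoids and boxes used in [1], then $C[\gamma]=\gamma C$. In general, $(C[\gamma])[\gamma']=C[\gamma\gamma']$.

Let $g_k(x,u)$ be the least $\gamma\ge1$ with $x\in\mathbb X_k[\gamma]$ and $u\in\mathbb U_k[\gamma]$. At $k=T$ the input is omitted. These functions are convex, Lipschitz and coercive. The relaxation needed from time $k$ onward is
$$S_k\doteq\max_{k\le j\le T}g_j(x_j,u_j),\qquad S\doteq S_0 .$$
Hence $S\le\gamma$ means $\xi\in\mathbb Z[\gamma]$, and (3) reads $\Pr\{S=1\}\ge1-\varepsilon$.

**Definition 1 (Closed-loop MSRF in expectation).** A controller is MSRF in expectation with initial factor $\gamma_0\in[1,\infty)$ if there are $\mathcal F_k$-measurable factors $\gamma_k\ge1$, $k=1,\dots,T$, such that
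$$\mathbb E\{\gamma_{k+1}\mid\mathcal F_k\}\le\gamma_k\qquad(0\le k<T),\tag{4a}$$
$$\Pr\{S_k\le\gamma_k\mid\mathcal F_k\}\ge1-\varepsilon\qquad(0\le k\le T).\tag{4b}$$

This adapts [1, Definition 3] to a mission, with one common factor. The constraints in (4b) are joint in time, and they concern the actual closed loop.

**Remark 1 (The notion is mission-wide).** Even a stage-wise version of (4b) forces $\gamma_k\ge g_k(x_k,u_k)$. The maximal inequality for the nonnegative supermartingale $\gamma_k-1$ then gives
$$\Pr\{S\ge1+y\}\le(\gamma_0-1)/y,\qquad y>0 .$$
So $\gamma_0=1$ is impossible as soon as some $D_k\ne0$. Moreover, for $x_{k+1}=w_k$ with a fixed state set, $\gamma_0$ must diverge with $T$. Feasibility of stage-wise chance constraints therefore gives no uniform bound on $\gamma_0$, and (3) is the natural hypothesis.

For a similar reason, [1, Theorem 3] cannot hold as stated. At a state that needs no relaxation, it would imply that the next state almost surely needs none. For nondegenerate Gaussian noise this fails unless no state ever needs relaxation. The proof in [1] bounds each constraint of a shifted solution in mean square, which does not bound the mean of the largest relaxation. We do not use that result.

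Define
$$\mathrm{CVaR}_\varepsilon(S)\doteq\min_{t\ge1}\Big\{t+\tfrac1\varepsilon\,\mathbb E\{(S-t)_+\}\Big\}.$$

**Lemma 1.** *Consider a deterministic controller with $\mathbb E\{S\}<\infty$. For every $t\ge1$, the factors*
$$\gamma_k=t+\tfrac1\varepsilon\,\mathbb E\{(S-t)_+\mid\mathcal F_k\}\tag{5}$$
*satisfy (4). In particular, one can take $\gamma_0=\mathrm{CVaR}_\varepsilon(S)$.*

*Proof.* The sequence (5) is a martingale, and $\gamma_0$ is constant. Markov's inequality gives $\Pr\{S>\gamma_k\mid\mathcal F_k\}\le\varepsilon$, and $S_k\le S$. ∎

It remains to construct a controller with small CVaR from one that only satisfies (3).

## 3 Causal splitting of the disturbance

### 3.1 Rejecting disturbances of bounded energy

The first tool turns a probabilistic guarantee into a deterministic one. Its proof is a dynamic program in the normal quantile scale, suggested by Ehrhard's inequality [21].

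**Lemma 2.** *Let $C$ be a compact convex set of trajectories and let $r>0$. Suppose that some controller achieves $\Pr\{\xi\in C\}>\Phi(r)$. Then there are Borel maps $u_k=\psi_k(d_0,\dots,d_{k-1})$ whose trajectory $\eta(d)$, from the zero initial state and under the disturbance $w=d$, satisfies*
$$\eta(0)=0,\qquad \eta(d)\in C^\pm\quad\text{whenever }\|d\|\le r .$$

*Proof.* Let $\mathcal K$ be the set of input and disturbance sequences $(u,d)$ with $\|d\|\le K$ whose trajectory from $x_0$ lies in $C$. It is compact and convex. Choose $K$ so large that the given controller satisfies $\Phi(K)\Pr\{(u,w)\in\mathcal K\}>\Phi(r)$.

Write $h=(u_0,d_0,\dots,u_{k-1},d_{k-1})$ for a history. Let $F_T=K$ on $\mathcal K$ and $F_T=-\infty$ elsewhere, and define
$$\bar F_k(h,u)=\inf_{\substack{\|a\|^2+c^2=1\\ c>0}}\ \max_{e\in\mathbb R^q}\big\{a^\top e+cF_{k+1}(h,u,e)\big\},\qquad F_k(h)=\max_u\bar F_k(h,u).$$
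By induction these functions are concave, upper semicontinuous, at most $K$, and equal to $-\infty$ outside a compact set. The maximum over $u$ therefore has a Borel selector [22, Proposition 7.33].

*Step 1: $F_0>r$.* Fix $(h,u)$ and $(a,c)$, and let $m$ be the inner maximum. With $G$ an independent standard normal variable,
$$\mathbb E\{\Phi(F_{k+1}(h,u,w_k))\}\le\mathbb E\Big\{\Phi\Big(\frac{m-a^\top w_k}{c}\Big)\Big\}=\Pr\{cG+a^\top w_k\le m\}=\Phi(m).$$
Taking the infimum over $(a,c)$ shows that $\Phi(F_k)$ is a supermartingale under every controller. Hence $\Phi(F_0)\ge\mathbb E\{\Phi(F_T)\}>\Phi(r)$.

*Step 2: if $\bar F_k(h,u)\ge s\ge\|e\|$, then $F_{k+1}(h,u,e)\ge\sqrt{s^2-\|e\|^2}$.* The function $F_{k+1}(h,u,\cdot)$ is proper, closed and concave, so it is the infimum of its affine majorants. Each majorant can be written as $e\mapsto(m-a^\top e)/c$ with $\|a\|^2+c^2=1$ and $c>0$. The definition of $\bar F_k$ gives $m\ge s$. By the Cauchy–Schwarz inequality,
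$$a^\top e+c\sqrt{s^2-\|e\|^2}\le s\le m,$$
which proves the claim.

*Step 3.* Use the maximizing inputs, and let $\xi(d)$ be the resulting trajectory from $x_0$. If $\|d\|\le r$, Steps 1 and 2 give $F_k\ge(r^2-\sum_{j<k}\|d_j\|^2)^{1/2}$ along the history. Thus $F_T>-\infty$, that is, $\xi(d)\in C$. By linearity, $\eta(d)=(\xi(d)-\xi(-d))/2$ has the required properties. ∎

### 3.2 Steering the noise into an event

Let $W$ be a $q$-dimensional Brownian motion on $[-1,T]$ under a measure $\mathbb P$, with augmented natural filtration $(\mathcal G_s)$. All Brownian motions below refer to this filtration. Its martingales are continuous under every measure equivalent to $\mathbb P$. We use standard stochastic calculus [23]. Stopping times take values in $[-1,T]\cup\{\infty\}$.

For a process $X$, write $\Delta X=(X_{k+1}-X_k)_{k=0}^{T-1}$. A sequence $d$ is *adapted* if each $d_k$ is $\mathcal G_{k+1}$-measurable. It is *white for $\mathbb Q$* if, in addition, under $\mathbb Q$ each $d_k$ is standard normal and independent of $\mathcal G_k$.

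Fix an arbitrary event $\mathcal A\in\mathcal G_T$. Part (a) of the next lemma says that a causal correction of norm $\delta$ raises the normal quantile of its probability by $\delta$, exactly as for a half-space. Part (b) is needed only to preserve the cost.

**Lemma 3.** *Let $\mathbb Q$ be equivalent to $\mathbb P$, and let $X$ be a $q$-dimensional $\mathbb Q$-Brownian motion. Let $b\ge0$ and $\delta>0$. Let $\sigma$ be a stopping time such that $\mathbb Q(\mathcal A\mid\mathcal G_\sigma)=\Phi(b)$ on $\{\sigma<\infty\}$. Then there are an equivalent measure $\mathbb Q'$, equal to $\mathbb Q$ on $\{\sigma=\infty\}$, and a $\mathbb Q'$-Brownian motion $X'$ with*
$$\|\Delta X'-\Delta X\|\le\delta\,\mathbf 1_{\{\sigma<\infty\}}.\tag{6}$$
*They can be chosen to have either one of the following properties:*

*(a) $\mathbb Q'(\mathcal A^c\mid\mathcal G_\sigma)=\Phi(-b-\delta)$ on $\{\sigma<\infty\}$;*

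*(b) $\mathbb Q'(\mathcal A^c\mid\mathcal G_\sigma)\le e^{\delta/2-\delta b}\,\Phi(-b)$ on $\{\sigma<\infty\}$, and $d\mathbb Q'/d\mathbb Q\le e^{\delta/2}$.*

*Proof.* Nothing is changed before $\sigma$, so we work on $\{\sigma<\infty\}$.

*Step 1: reduction to a half-line.* Let $M_s=\mathbb Q(\mathcal A\mid\mathcal G_s)$, and let $\tau\le T$ be the time at which $M$ is absorbed in $\{0,1\}$. On $[\sigma,\tau)$ put $\beta=\Phi^{-1}(M)$ and $dN=dM/\varphi(\beta)$, with $N_\sigma=0$. Itô's formula gives $d\beta=dN+\frac12\beta\,d\langle N\rangle$. Hence $Y\doteq\beta e^{-\langle N\rangle/2}$ satisfies
$$Y_\sigma=b,\qquad dY=e^{-\langle N\rangle/2}\,dN,\qquad\langle Y\rangle=1-e^{-\langle N\rangle}.$$
Since $\langle Y\rangle\le1$, $Y$ extends to a continuous square-integrable martingale that is constant after $\tau$.

As $s\uparrow\tau$, we have $|\beta_s|\to\infty$ while $Y_s$ converges. So $\langle N\rangle_s\to\infty$, and $\langle Y\rangle_T=1$. The bounded martingales $\exp(i\omega Y+\omega^2\langle Y\rangle/2)$, $\omega\in\mathbb R$, now show that given $\mathcal G_\sigma$ the variable $Y_T$ is normal with mean $b$ and variance one. Before $\tau$, $Y$ has the sign of $\beta$, and $Y_T\ne0$ almost surely. Therefore $\mathcal A=\{Y_T>0\}$ up to a null set.

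*Step 2: change of measure.* Take $f(y)=e^{\delta y}$ in case (a), and $f(y)=\min\{1,e^{\delta(y-b)}\}$ in case (b). With $G$ standard normal, let $H(v,y)=\mathbb E\{f(y+\sqrt{1-v}\,G)\}$.

For $v<1$, $H$ solves the backward heat equation. Also $|\partial_y\ln H|\le\delta$, because $\ln f$ is $\delta$-Lipschitz. Itô's formula on $[\sigma,\tau)$ and continuity give
$$\frac{H(\langle Y\rangle_s,Y_s)}{H(0,b)}=e^{L_s-\langle L\rangle_s/2},\qquad dL=\partial_y\ln H(\langle Y\rangle,Y)\,dY,$$
where $L=0$ up to $\sigma$ and $\langle L\rangle_T\le\delta^2$. This exponential is a positive martingale. It defines $\mathbb Q'$, with density $f(Y_T)/H(0,b)$ on $\{\sigma<\infty\}$.

By Girsanov's theorem, $X'=X-\langle X,L\rangle$ is a $\mathbb Q'$-Brownian motion. By the Kunita–Watanabe inequality,
$$\|\langle X,L\rangle_{k+1}-\langle X,L\rangle_k\|^2\le\langle L\rangle_{k+1}-\langle L\rangle_k .$$
Summing over $k$ proves (6).

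In case (a), the new conditional law of $Y_T$ is normal with mean $b+\delta$ and variance one. In case (b), Jensen's inequality gives $H(0,b)\ge e^{-\delta/\sqrt{2\pi}}\ge e^{-\delta/2}$. Since $f\le1$ everywhere and $f\le e^{-\delta b}$ on $(-\infty,0]$, both bounds in (b) follow. ∎

We now make the event certain. Each time its conditional probability falls to one half, we apply a further small correction.

**Lemma 4.** *Let $\mathbb Q_0$ be equivalent to $\mathbb P$, with $q$-dimensional Brownian motion $W^0$, and suppose that $p\doteq\mathbb Q_0(\mathcal A^c)<1/2$. For every $\theta>0$ there are a probability measure $\mathbb Q\ll\mathbb P$, a random count $\nu$ and adapted sequences $d^1,d^2,\dots$ such that:*

*(i) $\mathbb Q(\mathcal A)=1$, and $\mathbb Q=\mathbb Q_0$ on $\{\nu=0\}$;*

*(ii) $\|d^j\|\le\theta\,\mathbf 1_{\{\nu\ge j\}}$ and $\mathbb Q(\nu\ge j)=2p\,(2\Phi(-\theta))^{j-1}$ for $j\ge1$;*

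*(iii) $\Delta W^0+\sum_{j\ge1}d^j$ is white for $\mathbb Q$.*

*Proof.* We use a consequence of optional stopping. Suppose that a continuous $[0,1]$-valued martingale starts at $p'$ and ends in $\{0,1\}$. Then it reaches a level $y\in(p',1)$ with probability $p'/y$, and otherwise it ends at zero.

Set $\sigma_0=-1$. Given $(\mathbb Q_{j-1},W^{j-1})$, let $\sigma_j$ be the first time after $\sigma_{j-1}$ at which $\mathbb Q_{j-1}(\mathcal A^c\mid\mathcal G_s)=1/2$. Apply Lemma 3(a) at $\sigma_j$, with $b=0$ and $\delta=\theta$, to obtain $(\mathbb Q_j,W^j)$. Put $d^j=\Delta W^j-\Delta W^{j-1}$, and let $\nu$ count the indices $j\ge1$ with $\sigma_j<\infty$.

At time $\sigma_j$ the conditional $\mathbb Q_j$-probability of $\mathcal A^c$ is $\Phi(-\theta)$. Induction therefore gives
$$\mathbb Q_j(\sigma_j<\infty)=\mathbb Q_{j-1}(\sigma_j<\infty)=2p\,(2\Phi(-\theta))^{j-1}.$$
It also shows that $\mathcal A$ occurs almost surely on $\{\nu<\infty\}$.

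The measures $\mathbb Q_j$ and $\mathbb Q_{j-1}$ differ only on $\{\sigma_j<\infty\}$. So $\mathbb Q_j$ converges in total variation to a probability measure $\mathbb Q\ll\mathbb P$, and $\mathbb Q=\mathbb Q_j$ on $\{\nu\le j\}$. This proves (i) and (ii).

On $\{\nu\le j\}$, the sum in (iii) equals $\Delta W^j$, which is white for $\mathbb Q_j$. The probability of this event tends to one under both $\mathbb Q_j$ and $\mathbb Q$. Letting $j\to\infty$ proves (iii). ∎

## 4 SMPC formulations

### 4.1 From feasibility in probability to feasibility in expectation

**Theorem 1.** *In the setting of Section 2, let $\varepsilon\in(0,1/2)$ and suppose that some controller satisfies (3). Then some deterministic controller achieves*
$$\mathrm{CVaR}_\varepsilon(S)\le\kappa(\varepsilon)\doteq\frac{\bar\rho+1/\bar\rho}{\rho}.\tag{7}$$
*In particular, it is MSRF in expectation with $\gamma_0\le\kappa(\varepsilon)$.*

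*Proof.* Drive the given controller with the increments $W_{k+1}-W_k$, $k=-1,\dots,T-1$, and call its trajectory $\xi^\pi$. The probability space has no atoms, so there is an event $\mathcal A\subseteq\{\xi^\pi\in\mathbb Z\}$ with $\mathbb P(\mathcal A)=\Phi(\rho)$.

*Step 1: splitting.* Apply Lemma 3(a) to $(\mathbb P,W)$ with $\sigma=-1$, $b=\rho$ and $\delta=\bar\rho-\rho$. This gives $(\mathbb Q_0,W^0)$ with $p=\mathbb Q_0(\mathcal A^c)=\Phi(-\bar\rho)$. The sequence $d^0=\Delta W^0-\Delta W$ has norm at most $\delta$. Now apply Lemma 4 with some $\theta>0$. Under the resulting measure $\mathbb Q$, the sequence
$$w=\Delta W+d^0+\sum_{j\ge1}d^j$$
is white, and $\xi^\pi\in\mathbb Z$ almost surely. We regard $w$ as the true disturbance. The given controller sees only the part $\Delta W$.

*Step 2: superposition.* Fix $r\in(0,\rho)$ and take $\eta$ from Lemma 2 with $C=\mathbb Z$. Define
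$$\tilde\xi=\xi^\pi+\frac\delta r\,\eta\Big(\frac r\delta\,d^0\Big)+\sum_{j\ge1}\frac\theta r\,\eta\Big(\frac r\theta\,d^j\Big).\tag{8}$$
The terms with $j>\nu$ vanish. By linearity, $\tilde\xi$ is a trajectory of (2) from $x_0$ with disturbance $w$. Its input $\tilde u_k$ is $\mathcal G_k$-measurable. Each value of $\eta$ in (8) lies in $\mathbb Z^\pm$, so
$$S(\tilde\xi)\le1+\frac{\delta+\theta\nu}{r}\qquad\mathbb Q\text{-almost surely}.$$
In particular, $\tilde\xi$ is square integrable.

*Step 3: averaging.* Let $\hat\xi=\mathbb E_{\mathbb Q}\{\tilde\xi\mid w\}$. This is again a trajectory with disturbance $w$. Since $(w_k,\dots,w_{T-1})$ is independent of $\mathcal G_k$, its input $\hat u_k$ is a function of $w_0,\dots,w_{k-1}$ alone. These functions form a deterministic controller. With $t=1+\delta/r$, convexity of $S$ and Jensen's inequality give
$$\mathbb E_{\mathbb Q}\{(S(\hat\xi)-t)_+\}\le\frac{\theta\,\mathbb E_{\mathbb Q}\{\nu\}}r=\frac{2p\,\theta}{r\,(1-2\Phi(-\theta))}.\tag{9}$$

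As $\theta\downarrow0$ and $r\uparrow\rho$, the resulting bound on the CVaR tends to
$$\frac1\rho\Big(\bar\rho+\frac{\sqrt{2\pi}\,\Phi(-\bar\rho)}{\varepsilon}\Big).$$
By (1), $\sqrt{2\pi}\,\Phi(-\bar\rho)<\varepsilon/\bar\rho$. The limit is thus strictly smaller than $\kappa(\varepsilon)$, and some choice of $\theta$ and $r$ gives (7). Lemma 1 completes the proof. ∎

Since $\bar\rho^2=\rho^2+2\ln\rho+O(1)$ as $\varepsilon\to0$,
$$\kappa(\varepsilon)=1+\frac{\ln\rho+O(1)}{\rho^2}=1+(1+o(1))\,\frac{\ln\ln(1/\varepsilon)}{4\ln(1/\varepsilon)}.\tag{10}$$
The following values are rounded upward.

| $\varepsilon$ | $10^{-1}$ | $10^{-2}$ | $10^{-3}$ | $10^{-6}$ | $10^{-9}$ |
|---|---|---|---|---|---|
| $\kappa(\varepsilon)$ | 2.04 | 1.45 | 1.29 | 1.15 | 1.10 |

**Remark 2 (On correlated noise).** The proof of (7) uses only that $\xi$ is an affine function of $(u,w)$ that includes $u$, and that $\mathbb Z$ is a convex body. The bound therefore also covers Gaussian disturbances that are correlated in time, with $w$ their innovations, and constraints that couple different instants.

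### 4.2 Minimum-relaxation SMPC

The construction (8) serves only as a benchmark and need not be implemented. The best CVaR can be found by convex dynamic programming, with the usual additional state for the running maximum [24,25]. Define
$$V_T^0(x,m)=\max\{m,g_T(x)\},$$
$$V_k^0(x,m)=\min_u\ \mathbb E\big\{V^0_{k+1}\big(A_kx+B_ku+D_kw_k,\ \max\{m,g_k(x,u)\}\big)\big\}.\tag{11}$$
By induction, $V_k^0$ is finite, jointly convex, nondecreasing in $m$ and of at most linear growth. Also $V_k^0(x,m)\ge m$, so coercivity of $g_k$ implies that the minimum is attained. The quantity $V^0_k(x,t)-t$ is the least value of $\mathbb E\{(S_k-t)_+\}$ from $x_k=x$.

At the measured state $x_k=x$, the scheme solves the convex problem
$$\gamma_k^\star(x)=\min_{t\ge1}\Big\{t+\tfrac1\varepsilon\big(V_k^0(x,t)-t\big)\Big\}.\tag{12}$$
It then applies a minimizing input of (11), with $m$ equal to the optimal $t$. For comparison, let $\gamma_k^{\min}(x)$ be the infimum of the factors $\gamma$ for which some controller started at $x_k=x$ achieves $\Pr\{S_k\le\gamma\}\ge1-\varepsilon$.

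**Theorem 2.** *In the setting of Section 2, let $\varepsilon\in(0,1/2)$. For every $k<T$ and $x\in\mathbb R^n$:*

*(i) Problem (12) has a solution, and its predicted trajectory satisfies $\Pr\{S_k\le\gamma_k^\star(x)\mid x_k=x\}\ge1-\varepsilon$;*

*(ii) $\mathbb E\{\gamma_{k+1}^\star(x_{k+1})\mid x_k=x\}\le\gamma_k^\star(x)$;*

*(iii) $\gamma_k^{\min}(x)\le\gamma_k^\star(x)\le\kappa(\varepsilon)\,\gamma_k^{\min}(x)$.*

*Proof.* The objective in (12) is continuous and at least $t$, so it has a minimizer. Lemma 1 gives the rest of (i), and with it the first inequality in (iii).

For (ii), let $(t,u)$ be optimal and put $m=\max\{t,g_k(x,u)\}\ge t$. Using $m$ as a candidate at time $k+1$, we get for every $x'$
$$\gamma_{k+1}^\star(x')\le m+\frac{V_{k+1}^0(x',m)-m}{\varepsilon}\le t+\frac{V_{k+1}^0(x',m)-t}{\varepsilon}.$$
At $x'=x_{k+1}$, the right-hand side has expectation $\gamma_k^\star(x)$.

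Finally, take $\gamma>\gamma_k^{\min}(x)$. Apply Theorem 1 to the remaining mission with all sets relaxed by $\gamma$. If $S'$ is the relaxation measured against those sets, then $S_k\le\gamma S'$. Hence $\gamma_k^\star(x)\le\gamma\,\kappa(\varepsilon)$. ∎

Parts (i) and (ii) are the two properties required in [1, Definition 3], here for a finite mission. Since $t$ is optimized again at each step, the probability in (i) need not be that of the closed loop. The next scheme removes this gap and includes the cost.

### 4.3 Soft-constrained SMPC

Fix $t\ge1$ and $\mu\ge0$, and define
$$V_T(x,m)=\|x\|_P^2+\mu\max\{m,g_T(x)\},$$
$$V_k(x,m)=\min_u\Big[\|x\|_Q^2+\|u\|_R^2+\mathbb E\big\{V_{k+1}\big(A_kx+B_ku+D_kw_k,\ \max\{m,g_k(x,u)\}\big)\big\}\Big].\tag{13}$$
Starting from $m_0=t$, the scheme applies the minimizer of (13) at $(x_k,m_k)$. It then sets $m_{k+1}=\max\{m_k,g_k(x_k,u_k)\}$.

As before, $V_k$ is finite, jointly convex and nondecreasing in $m$, and it has at most quadratic growth. Each problem (13) is unconstrained and strongly convex. The resulting feedback minimizes $\mathbb E\{J+\mu(S-t)_+\}$ over all controllers. It stores one scalar, and the factors (5) are functions of $(k,x_k,m_k)$.

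**Theorem 3.** *There are absolute constants $\varepsilon_0>0$ and $c$ with the following property. In the setting of Section 2, let $\varepsilon\le\varepsilon_0$ and suppose that some controller satisfies (3). Then, for a threshold $t$ that depends only on $\varepsilon$ and for some weight $\mu\ge0$, the closed loop of (13) is MSRF in expectation with*
$$\gamma_0\le1+\frac{2\ln\rho+c}{\rho^2},\qquad\qquad \mathbb E\{J\}\le\Big(1+\frac{c\ln\rho}{\rho}\Big)J^\star.\tag{14}$$

The proof is in Appendix A.

**Remark 3 (A safe convex approximation).** Suppose that the sets are symmetric about the origin. Shrink them by the first bound in (14), and assume that (3) is still feasible. The scheme of Theorem 3, designed on the shrunken sets, then satisfies the original constraint (3). Its cost is within the second factor in (14) of the chance-constrained optimum for the shrunken sets. Both factors tend to one, uniformly in the system, the dimension and the mission length.

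## 5 Sharpness of the relaxation bound

Affine controllers need no repair. Suppose that a deterministic affine controller satisfies (3). Its set of successful disturbances is closed and convex with probability at least $\Phi(\rho)$, so by separation it contains the ball of radius $\rho$. Hence $S$ is $1/\rho$-Lipschitz in $w$. Gaussian isoperimetry [15] and (1) give $\Pr\{S>1+y/\rho\}\le\Phi(-\rho-y)\le\varepsilon e^{-\rho y}$, and so $\mathrm{CVaR}_\varepsilon(S)\le1+1/\rho^2$.

One might therefore suspect that the term $\ln\rho$ in (10) is an artifact of the proof, or of the use of CVaR. The next result shows that it is unavoidable.

**Theorem 4.** *For every sufficiently small $\varepsilon$ there is a time-varying system (2), with two states, one input, $T=3$ and centred box constraints, for which (3) is feasible and every controller that is MSRF in expectation has*
$$\gamma_0\ge1+(1-o(1))\,\frac{\ln\rho}{\rho^2}.$$
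*The term $o(1)$ depends only on $\varepsilon$. Consequently, the infimum of the initial factors that suffice for all feasible problems of Section 2 is*
$$1+(1+o(1))\,\frac{\ln\ln(1/\varepsilon)}{4\ln(1/\varepsilon)}\qquad(\varepsilon\to0).$$

By Lemma 1 and (7), the same expression gives the worst-case value of the optimal CVaR over these problems.

In the example, the input can protect a noisy constraint only by using up the margin of a second constraint. After an unfavourable first measurement, more protection is needed to keep the conditional risk at $\varepsilon$. However, the guarantee given at time zero limits how much of the second margin can be used. The proof is in Appendix B.

## 6 Conclusion and future works

For linear Gaussian systems with compact convex constraints over a finite mission, feasibility in probability yields recursive feasibility in expectation after a relaxation that depends only on the violation level. We determined this relaxation to leading order. The same argument shows that penalizing the expected slack asymptotically solves the mission-wide chance-constrained problem, up to a vanishing relaxation of the sets.

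Several questions remain. The schemes are convex dynamic programs in dimension $n+1$, and we make no claim about their computational complexity. We do not know whether the coefficient $2$ in (14) can be lowered to the coefficient $1$ in (10). Finally, both tools of Section 3 use Gaussianity, and it would be useful to have counterparts for log-concave disturbances.

## Appendix

### A Proof of Theorem 3

All implied constants are absolute, and $\varepsilon$ is small. Define $b$ by $\Phi(-b)=3\sqrt\varepsilon$, and put
$$\delta=\frac{\ln b}{b},\qquad t=1+\frac\delta b .$$
Since $b^2=\rho^2/2+O(\ln\rho)$,
$$t=1+\frac{2\ln\rho+O(1)}{\rho^2},\qquad\delta=O\Big(\frac{\ln\rho}\rho\Big).\tag{15}$$
Fix a controller that satisfies (3) and has finite expected cost $J^\pi$. We repeat the proof of Theorem 1, but now apply the corrections only on a rare event.

**A.1 The construction.** By Markov's inequality, the compact convex set $C=\mathbb Z\cap\{J\le J^\pi/\sqrt\varepsilon\}$ contains $\xi^\pi$ with probability at least $1-\varepsilon-\sqrt\varepsilon>\Phi(b)$. Apply Lemma 2 with $r=b$. Since $\sqrt J$ is a seminorm,
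$$\eta(d)\in\mathbb Z^\pm,\qquad J(\eta(d))\le J^\pi/\sqrt\varepsilon\qquad\text{for }\|d\|\le b.\tag{16}$$

Again by Markov's inequality, there is an event
$$\mathcal A\subseteq\{\xi^\pi\in\mathbb Z,\ J(\xi^\pi)\le J^\pi/\varepsilon\}\qquad\text{with}\qquad\mathbb P(\mathcal A)=1-2\varepsilon .$$
Let $\sigma$ be the first time at which $\mathbb P(\mathcal A^c\mid\mathcal G_s)=3\sqrt\varepsilon$. Then $\mathbb P(\sigma<\infty)=\frac23\sqrt\varepsilon$, and $\mathcal A$ occurs almost surely on $\{\sigma=\infty\}$.

Lemma 3(b) gives $(\mathbb Q_0,W^0)$ and $d^0=\Delta W^0-\Delta W$ such that
$$\|d^0\|\le\delta\,\mathbf 1_{\{\sigma<\infty\}},\qquad \frac{d\mathbb Q_0}{d\mathbb P}\le e^{\delta/2},\qquad p=\mathbb Q_0(\mathcal A^c)\le2\varepsilon e^{\delta/2-\delta b}=O(\varepsilon/b).$$
Apply Lemma 4 with $\theta=1$. Under the resulting $\mathbb Q$, the first two moments of $\nu$ are $O(p)$. Moreover,
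$$\mathbb Q(\sigma<\infty)\le\mathbb Q_0(\sigma<\infty)+\mathbb Q(\nu\ge1)=\tfrac23\sqrt\varepsilon+2p\le\sqrt\varepsilon .$$
Define $\tilde\xi$ by (8), and let $\hat\xi=\mathbb E_{\mathbb Q}\{\tilde\xi\mid w\}$ as before. By (9), there is an absolute constant $c_1>0$ such that
$$\mathbb E_{\mathbb Q}\{(S(\hat\xi)-t)_+\}\le c_1\varepsilon/\rho^2.\tag{17}$$

**A.2 The cost.** On $\{\nu=0\}$ we have $\mathbb Q=\mathbb Q_0\le e^{\delta/2}\mathbb P$. On $\{\nu\ge1\}$ we use that $\mathcal A$ holds $\mathbb Q$-almost surely. Hence
$$\mathbb E_{\mathbb Q}\{J(\xi^\pi)\}\le e^{\delta/2}J^\pi+2p\,J^\pi/\varepsilon=(1+O(\delta))J^\pi .$$
By (8) and (16),
$$\mathbb E_{\mathbb Q}\{J(\tilde\xi-\xi^\pi)\}\le\frac{J^\pi}{b^2\sqrt\varepsilon}\,\mathbb E_{\mathbb Q}\big\{(\delta\,\mathbf 1_{\{\sigma<\infty\}}+\nu)^2\big\}=O(\delta^2)\,J^\pi .$$
The inequalities of Minkowski and Jensen now give
$$\mathbb E_{\mathbb Q}\{J(\hat\xi)\}\le(1+O(\delta))J^\pi.\tag{18}$$

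**A.3 The weight.** On the Hilbert space of square-integrable deterministic controllers, consider
$$\min\ \mathbb E\{J\}\qquad\text{s.t.}\qquad\mathbb E\{(S-t)_+\}\le2c_1\varepsilon/\rho^2.\tag{19}$$
The objective is continuous and strongly convex. The constraint is continuous and convex, and it is strictly feasible by (17). So (19) has a unique solution. Taking the infimum over the given controller in (18) shows that its cost is at most $(1+O(\delta))J^\star$.

For a convex program with a strictly feasible point, every solution also minimizes the Lagrangian for some nonnegative multiplier [26, Section 8.3]. Thus the solution of (19) minimizes $\mathbb E\{J+\mu(S-t)_+\}$ for some $\mu\ge0$. This functional is strongly convex, so its minimizer is unique and coincides almost surely with the closed loop of (13).

Lemma 1 gives $\gamma_0\le t+2c_1/\rho^2$. Together with (15), this proves (14). ∎

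### B Proof of Theorem 4

**B.1 The example.** Set
$$\lambda=\ln\rho,\qquad a=\frac\rho\lambda,\qquad p=\frac{\lambda^2}\rho,\qquad z=\Phi^{-1}(1-p),\qquad v=\frac{z^2}{\rho^2},$$
$$s_0=\sqrt{1+(1+a)^{-2}},\qquad s_1=\sqrt{s_0^2-v},\qquad h=s_0\Big(\rho+\frac3\rho\Big).$$
As $\varepsilon\to0$, we have $z^2=(2+o(1))\lambda$ and $s_0,s_1\to1$.

Take $x_0=0$, $A_k=I$, $B_0=B_1=0$, scalar noise, and
$$B_2=\begin{bmatrix}1/a\\-1\end{bmatrix},\qquad D_0=\sqrt v\begin{bmatrix}1\\1\end{bmatrix},\qquad D_1=\sqrt{1-v}\begin{bmatrix}1\\1\end{bmatrix},\qquad D_2=\begin{bmatrix}0\\1\end{bmatrix}.$$
The sets are $\mathbb X_k=[-h,h]^2$ and $\mathbb U_k=[-h,h]$. With $y=\sqrt v\,w_0+\sqrt{1-v}\,w_1$,
$$x_2=(y,\ y),\qquad x_3=(y+u_2/a,\ \ y-u_2+w_2).$$

**B.2 Feasibility.** Take $u_0=u_1=0$ and
$$u_2=\operatorname{sign}(y)\min\{|y|,\ a(h-|y|)_+\}.$$
We claim that the mission succeeds whenever the four variables
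$$\sqrt v\,w_0,\qquad y,\qquad w_2,\qquad y+\frac{w_2}{1+a}$$
lie in $[-h,h]$. Only $x_3$ needs checking, and by symmetry we may assume $y\ge0$. The first coordinate lies in $[0,h]$. The second is at least $w_2\ge-h$. It equals either $w_2$ or $(1+a)y+w_2-ah$, and both are at most $h$.

The four variables are centred normal with variance at most $s_0^2$. By (1), the failure probability is at most $8\Phi(-\rho-3/\rho)\le8e^{-3}\varepsilon<\varepsilon$.

**B.3 The lower bound.** Consider any controller and any factors that satisfy (4). Put $\alpha=\gamma_0-1$. We may assume $\alpha\le\lambda/\rho^2$, since otherwise there is nothing to prove.

Because $\gamma_1\ge1$ and $\mathbb E\{\gamma_1-1\}\le\alpha$, Markov's inequality shows that the event
$$\mathcal D=\{w_0\ge z,\ \gamma_1\le1+2\alpha/p\}\in\mathcal F_1$$
has probability at least $p/2$. Write $\Pr_{\mathcal D}$ for probability conditioned on $\mathcal D$, and define
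$$\mathcal V_1=\{y+u_2/a>(1+\alpha)h\},\qquad \mathcal V_2=\{y-u_2+w_2>(1+2\alpha/p)h\}.$$
Condition (4b) at times $0$ and $1$ gives, respectively,
$$\Pr\nolimits_{\mathcal D}(\mathcal V_1)\le2\varepsilon/p,\qquad \Pr\nolimits_{\mathcal D}(\mathcal V_2)\le\varepsilon.\tag{20}$$

Outside $\mathcal V_1\cup\mathcal V_2$, average the two coordinates of $x_3$ with weights $a/(1+a)$ and $1/(1+a)$. The input cancels, and $ap=\lambda$, so
$$y+\frac{w_2}{1+a}\le h'\doteq h\Big(1+\alpha+\frac{2\alpha}\lambda\Big).$$
On $\mathcal D$, the left-hand side is at least $z^2/\rho+s_1G$, where
$$G=\frac1{s_1}\Big(\sqrt{1-v}\,w_1+\frac{w_2}{1+a}\Big)$$
is standard normal under $\Pr_{\mathcal D}$. Let $\rho'=(h'-z^2/\rho)/s_1$, so that $\rho'=(1+o(1))\rho$. We have shown that
$$\mathcal D\cap\{G>\rho'\}\subseteq\mathcal V_1\cup\mathcal V_2 .$$

Given $G$, the variable $w_2$ is normal with mean $G/((1+a)s_1)$. On $\{G>\rho'\}$ this mean is at least $(1-o(1))\lambda$, which exceeds $z$ for small $\varepsilon$. Also, $\mathcal V_1\in\mathcal F_2$ is independent of $w_2$ under $\Pr_{\mathcal D}$. Using (20), we obtain
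$$\tfrac12\Phi(-\rho')\le\Pr\nolimits_{\mathcal D}\{G>\rho',\ w_2>z\}\le p\,\Pr\nolimits_{\mathcal D}(\mathcal V_1)+\Pr\nolimits_{\mathcal D}(\mathcal V_2)\le3\varepsilon .$$
If $\rho'<\rho$, then (1) gives $\rho'(\rho-\rho')\le\ln6$. In all cases, therefore, $\rho'\ge\rho-O(1/\rho)$.

Finally, $h=s_0\rho+O(1/\rho)$ and $s_0-s_1=v/(s_0+s_1)=(\frac12+o(1))z^2/\rho^2$. Thus
$$h'-h=\frac{z^2}\rho+s_1\rho'-h\ \ge\ \Big(\frac12-o(1)\Big)\frac{z^2}\rho-O\Big(\frac1\rho\Big)=(1-o(1))\frac\lambda\rho .$$
On the other hand, $h'-h=h\alpha(1+2/\lambda)=(1+o(1))\rho\alpha$. Hence $\alpha\ge(1-o(1))\lambda/\rho^2$. The last assertion of the theorem follows from this bound, Theorem 1 and (10). ∎
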